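\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{On Multistage Wyner-Ziv Successive Refinement for a Class of Non-degraded Side Informations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tian and Diggavi determined the rate-distortion region of multistage successive refinement when the decoders have degraded side informations. We prove that, for finite alphabets and arbitrary distortion measures, their single-letter region remains exact under a strictly weaker hypothesis. Consecutive side-information channels are compared through two parameters, uniformly over input distributions: $\rho$ bounds the ratio of the information missed by the stronger channel to that missed by the weaker one, and $\theta$ measures the departure from degradedness. For two stages the hypothesis is $\rho+\theta\le 1$. For more stages, an explicit inequality between neighboring pairs is also required. Degraded side informations are the case $\theta=0$. In particular, degradedness can be dropped if $\rho\le 1/2$ in a two-stage system, or if $\rho\le 1/3$ at every step of a system with any number of stages. The two-stage constant is the best possible: for each $\rho>1/2$ there is a source on which coding over pairs of letters beats the single-letter region. As an application, the region is computed at small distortions for a family of binary sources with non-degraded crossover and erasure side informations.
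\end{abstract}

\section{Introduction}

In successive refinement a source is described in layers, and each additional layer allows a better reconstruction. The problem goes back to Koshelev \cite{Koshelev} and to Equitz and Cover \cite{EC}, and its rate region is due to Rimoldi \cite{Rimoldi}.

Wyner and Ziv \cite{WZ} solved lossy coding with side information at a single decoder. Heegard and Berger \cite{HB} and Kaspi \cite{Kaspi} studied one description serving decoders with different side informations. Steinberg and Merhav \cite{SM} brought layering and side information together and solved the two-stage problem. Tian and Diggavi \cite{TD} then found the region for any number $N$ of stages. The converses in \cite{HB,SM,TD} assume that the side informations are degraded, $X\leftrightarrow Y_N\leftrightarrow\cdots\leftrightarrow Y_1$.

Later exact results for non-degraded side information need other special structure; see \cite{UWLP} for an overview. Watanabe \cite{Watanabe} treats products of two oppositely degraded sources. Benammar and Zaidi \cite{BZ1,BZ2} require both decoders to recover a common source component losslessly. Unal and Wagner \cite{UWG} solve several vector Gaussian cases. The work closest to ours is that of Timo, Oechtering and Wigger \cite{TOW}. They replace degradedness by a conditionally less noisy ordering, for up to three stages, provided that every decoder except the last recovers a deterministic function of the source losslessly. They point out that their argument does not appear to extend to a general distortion measure at the first decoder.

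In this work we weaken the hypothesis of \cite[Theorem 1]{TD} while keeping its full conclusion, for every $N$ and all distortion measures on finite alphabets. The new hypothesis is a single-letter condition on the side-information channels. It holds for all degraded chains, and also for chains of any length in which no channel is a degraded version of another. For $N=2$, one special case reads
\begin{equation}\label{eq:half}
I(U;X|Y_2)\le \tfrac12\, I(U;X|Y_1)\qquad\text{for every joint distribution of }(U,X),
\end{equation}
and we show that $\frac12$ cannot be replaced by any larger number. For $N\ge3$ we prove that the corresponding constant lies between $\frac13$ and $\frac12$, and we leave its exact value open. Our theorem does not contain the results of the preceding paragraph, which allow other side informations for their particular problems.

The converse borrows three tools. These are the description of single-letter problems by convex envelopes \cite{WW,GN}, the integral formula for conditional entropy known as the area theorem \cite{MMRU}, and the replacement of one channel use at a time, as in Wang and Nair \cite{WN}. The new part consists of Lemmas \ref{lem:two} and \ref{lem:step}. They bound the loss caused by the absence of degradedness, and pay for it with a nonnegative term that the classical converse discards.

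Section \ref{sec:problem} sets up the problem and the comparison of channels. Section \ref{sec:main} contains the characterization and a source-channel separation theorem. Section \ref{sec:sharp} deals with sharpness and stability. Sections \ref{sec:list} and \ref{sec:binary} give examples, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Notation and Problem Statement}\label{sec:problem}

All alphabets are finite and logarithms have base 2. We write $W^m=(W_1,\dots,W_m)$. The source $(X,Y_1,\dots,Y_N)$ is memoryless, $P_X$ is positive on $\X$, and $Q_m=P_{Y_m|X}$ is the $m$-th side-information channel. Stage $m$ has a distortion measure $d_m:\X\times\hat\X_m\to[0,\infty)$.

\begin{definition}
A code of length $n$ maps $X^n$ to indices $L_m\in\{1,\dots,M_m\}$, $1\le m\le N$, and forms $\hat X_m^n$ as a function of $(L^m,Y_m^n)$. A nonnegative vector $\bR$ belongs to $\RR(\bD)$ if, for every $\epsilon>0$ and all large $n$, some code satisfies
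\[
\frac1n\log M_m\le R_m+\epsilon,\qquad \frac1n\sum_{i=1}^n\E\, d_m(X_i,\hat X_{m,i})\le D_m+\epsilon,\qquad 1\le m\le N .
\]
\end{definition}

The region depends on the source only through $P_X$ and $Q_1,\dots,Q_N$. The Heegard-Berger rate is the least $R$ with $(R,0,\dots,0)\in\RR(\bD)$.

For a channel $Z$ on $\X$, the same letter denotes its output when the input is $X$, and $Z_k$ denotes its output when the input is $X_k$. Channel uses are memoryless, and an auxiliary variable $U$ always satisfies $U\leftrightarrow X\leftrightarrow Z$. Thus $I(U;X|Z)=I(U;X)-I(U;Z)$ is the information about $U$ that $Z$ misses. A \emph{degraded version} of $Z$ is $Z$ followed by another channel. The noiseless channel is $\Id$. The mixture $[A,B]_t$ uses $B$ with probability $t$ and $A$ otherwise, independently of the input, and reports which one it used.

\begin{definition}\label{def:order}
Let $0\le\rho\le1$ and $0\le\theta<1$. A pair of channels $(A,B)$ is \emph{$(\rho,\theta)$-ordered} if $A$ and $B$ are both degraded versions of some channel $T$ such that, for every joint distribution of $(U,X)$,
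\begin{align}
I(U;X|B)&\le\rho\, I(U;X|A),\label{eq:rho}\\
I(U;T)-I(U;B)&\le\theta\,[I(U;T)-I(U;A)].\label{eq:theta}
\end{align}
Here the marginal of $X$ ranges over all distributions on $\X$.
\end{definition}

Two choices of $T$ are especially useful.
\begin{itemize}
\item If $A$ is a degraded version of $B$, then $T=B$ shows that the pair is $(1,0)$-ordered.
\item If \eqref{eq:rho} holds with $\rho<1$, then $T=\Id$ shows that the pair is $(\rho,\rho)$-ordered.
\end{itemize}
Condition \eqref{eq:rho} implies $I(U;B)\ge I(U;A)$, so $B$ is less noisy than $A$ \cite{KM}. A different quantitative form of this ordering, based on the ratio of $I(U;A)$ to $I(U;B)$, is studied in \cite{Steinberg}.

For a function $F$ of distributions on $\X$, put
\[
F\av{X|U}=\sum_u P_U(u)\,F(P_{X|U=u}).
\]
Let $H(P)$ be the entropy of $P$, and let $H_Z(P)$ be the value of $H(X|Z)$ when $X\sim P$. Both are concave, and
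\begin{equation}\label{eq:HZ}
I(U;X|Z)=H_Z(P)-H_Z\av{X|U}.
\end{equation}
Hence, as in van Dijk's criterion \cite{vanDijk}, condition \eqref{eq:rho} says that $\rho H_A-H_B$ is concave. Likewise \eqref{eq:theta} says that $\theta(H_A-H_T)-(H_B-H_T)$ is concave.

\section{The Characterization of the Rate-distortion Region with Ordered Side Information}\label{sec:main}

Let $\RR^*(\bD)$ consist of the nonnegative vectors $\bR$ for which one can find random variables $W_1,\dots,W_N$ with the following properties.
\begin{enumerate}
\item $W^N\leftrightarrow X\leftrightarrow(Y_1,\dots,Y_N)$.
\item For some maps $f_m$, we have $\E\, d_m(X,f_m(W^m,Y_m))\le D_m$ for $1\le m\le N$.
\item With $I_j=I(X;W_j|W^{j-1},Y_j)$,
\[
\sum_{j=1}^m R_j\ge\sum_{j=1}^m I_j,\qquad 1\le m\le N.
\]
\end{enumerate}
This is the region of \cite{TD}, in the form given in Remark 1 there, without the Markov chain among the side informations.

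\paragraph*{Remark 1} It suffices to take $|\mathcal W_m|\le|\X|+2N$. Indeed, fix a value of $W^{m-1}$. The conditional law of $X$, and the conditional values of $H(X|W^m,Y_m)$, of $I_{m+1},\dots,I_N$ and of the distortions of stages $m,\dots,N$, form a list of at most $|\X|-1+2N$ averages over $W_m$. By Carath\'eodory's theorem they can all be preserved with $|\X|+2N$ values of $W_m$. Apply this for $m=1,\dots,N$ in turn.

\medskip
For $\rho+\theta\le1$ and $\theta<1$, define
\begin{equation}\label{eq:lc}
\ell(\rho,\theta)=\frac{\rho\,\theta}{(1-\rho)(1-\theta)},\qquad
c(\rho,\theta)=\frac{(1-\rho)^2(1-\ell)^2}{\rho+(1-\rho)^2(1-\ell)},
\end{equation}
where $\ell=\ell(\rho,\theta)$ and we set $\ell(1,0)=0$. Both numbers lie in $[0,1]$. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that $(Q_m,Q_{m+1})$ is $(\rho_m,\theta_m)$-ordered for $1\le m\le N-1$, and that
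\begin{align}
\rho_m+\theta_m&\le1, &&1\le m\le N-1,\label{eq:cond1}\\
\ell(\rho_m,\theta_m)&\le c(\rho_{m+1},\theta_{m+1}), &&1\le m\le N-2.\label{eq:cond2}
\end{align}
Then, for every $P_X$, all distortion measures and every $\bD$,
\[
\RR(\bD)=\RR^*(\bD).
\]
In particular, the Heegard-Berger rate is the minimum of $\sum_m I_m$ subject to properties 1 and 2.
\end{theorem}

For a degraded chain we may take $(\rho_m,\theta_m)=(1,0)$. Then every $\ell$ vanishes, and we recover the characterization in \cite[Theorem 1]{TD}. The choice $T=\Id$ gives a statement in which degradedness plays no part.

\begin{corollary}\label{cor:rho}
Suppose that $I(U;X|Y_{m+1})\le\rho\,I(U;X|Y_m)$ for $1\le m\le N-1$ and every joint distribution of $(U,X)$. If $N=2$ and $\rho\le\frac12$, or if $N$ is arbitrary and $\rho\le\frac13$, then $\RR(\bD)=\RR^*(\bD)$.
\end{corollary}

\noindent{\em Proof.} For $N=2$, take $\rho_1=\theta_1=\frac12$; condition \eqref{eq:cond2} is empty. For general $N$, take $\rho_m=\theta_m=\frac13$. Then $\ell=\frac14$ and $c=\frac38$. \done

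\medskip
The forward part of Theorem \ref{thm:main} uses the layered code of \cite{SM,TD}. It needs only the inequalities
\begin{equation}\label{eq:decodable}
I(W_j;Y_m|W^{j-1})\ge I(W_j;Y_j|W^{j-1}),\qquad j\le m,
\end{equation}
which follow from \eqref{eq:rho}; compare \cite{TOW}. Here are the details, with the standard typicality lemmas of \cite{EK}.

For each choice of codewords in layers $1,\dots,j-1$, draw $2^{n(I(X;W_j|W^{j-1})+\delta)}$ codewords from $P_{W_j|W^{j-1}}$. Assign each one independently to one of $2^{n(I_j+2\delta)}$ bins. The encoder selects jointly typical codewords layer by layer. With probability tending to one it succeeds, and the selected words are jointly typical with each $Y_m^n$. Decoder $m$ searches the indicated bins of layers $1,\dots,m$ in order. Up to the typicality tolerance, the expected number of wrong typical words in the bin of layer $j$ has exponent at most
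\[
I(X;W_j|W^{j-1})-I(W_j;Y_m|W^{j-1})-I_j-\delta\le-\delta,
\]
by \eqref{eq:decodable}. So the decoder recovers its codewords and applies $f_m$ letter by letter. Finally, concatenate the bin indices and cut the resulting string into consecutive pieces of $\lceil n(R_m+3\delta)\rceil$ bits. By property 3, for large $n$ the first $m$ pieces contain the first $m$ indices.

The converse is proved in Appendix \ref{app:converse}. The obstacle is that decoder $m$ estimates $X_i$ with the help of its side information at all other times. If the channels are not degraded, decoder $m+1$ cannot simulate this help, and the usual auxiliary variables are not nested. We restore the nesting by revealing a random fraction of the other source letters. The number $\ell$ governs the fraction that a stage needs from the next one, and $c$ governs the fraction that a stage can afford to reveal. This explains condition \eqref{eq:cond2}.

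The same converse extends the separation theorems of \cite{SM06,TD}. Suppose that stage $m$ is sent over its own discrete memoryless channel of capacity $C_m$, used $b_m$ times per source letter. The channels are independent, and decoder $m$ sees $Y_m^n$ and the outputs of the first $m$ channels.

\begin{theorem}\label{thm:sep}
Assume the hypothesis of Theorem \ref{thm:main}, and let $b_mC_m>0$ for all $m$. Then $\bD$ is asymptotically achievable if and only if $(b_1C_1,\dots,b_NC_N)\in\RR^*(\bD)$.
\end{theorem}

The proof is in Appendix \ref{app:sep}.

\section{Sharpness and Stability}\label{sec:sharp}

The layered code works for every less noisy chain, so one may ask whether the numerical restrictions in Theorem \ref{thm:main} come only from its proof. For two stages the threshold is real.

\begin{theorem}\label{thm:sharp}
For every $\rho\in(\frac12,1)$ there are a two-stage source whose pair $(Q_1,Q_2)$ is $(\rho,\rho)$-ordered, distortion measures $d_1,d_2$, and a vector $\bD$, such that the least sum rate in $\RR(\bD)$ is strictly smaller than the least sum rate in $\RR^*(\bD)$.
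\end{theorem}

The construction is in Appendix \ref{app:sharp}. It shows that neither the constant $1$ in \eqref{eq:cond1} nor the constant $\frac12$ in \eqref{eq:half} can be increased. Appending stages with $Y_m=X$ and $d_m=0$ shows that, for $N\ge3$, the constant $\frac13$ in Corollary \ref{cor:rho} cannot be raised above $\frac12$. These statements concern classes of sources. We do not claim that the formula fails for every source violating \eqref{eq:cond1}.

An arbitrarily small change of the channels can destroy degradedness. The next theorem shows that the formula survives such changes if the chain satisfies \eqref{eq:rho} with $\rho<1$. The permitted change depends neither on $N$ nor on the alphabet sizes.

\begin{theorem}\label{thm:stable}
Let $\rho<1$. For each $m<N$, let $Q_m$ be a degraded version of $Q_{m+1}$, and let $(Q_m,Q_{m+1})$ satisfy \eqref{eq:rho}. Put $\epsilon=(1-\rho)^4/64$. If
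\[
(1-\epsilon)\,Q_m(y|x)\le Q'_m(y|x)\le\frac{Q_m(y|x)}{1-\epsilon}\qquad\text{for all }m,x,y,
\]
then $Q'_1,\dots,Q'_N$ satisfy the hypothesis of Theorem \ref{thm:main}.
\end{theorem}

The proof is in Appendix \ref{app:stable}.

\section{Erasure and List Side Informations}\label{sec:list}

Let $Q_1$ be any channel, and let $\eta=\sup I(U;Y_1)/I(U;X)$ be its contraction coefficient. Let $Y_2$ be $X$ erased with probability $e$. Then
\[
I(U;X|Y_2)=e\,I(U;X),\qquad I(U;X|Y_1)\ge(1-\eta)\,I(U;X).
\]
Corollary \ref{cor:rho} therefore gives the two-stage region whenever $e\le(1-\eta)/2$. This is half of the range $e\le1-\eta$ in which $Y_2$ is less noisy than $Y_1$. In contrast, $Q_1$ can be a degraded version of $Q_2$ only if $e\le\sum_y\min_xQ_1(y|x)$, and this sum may be zero.

An example is the \emph{pair channel} $\Pi$ on an alphabet of size $q\ge3$. It outputs the unordered set $\{X,X'\}$, where $X'$ is uniform on the other $q-1$ letters.

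\begin{lemma}\label{lem:pair}
The function $F_0=H_\Pi-H/(q-1)$ is concave and nonnegative, and it vanishes on distributions supported on at most two letters. In particular, $I(U;X|\Pi)\ge I(U;X)/(q-1)$.
\end{lemma}

\noindent{\em Proof.} With $h$ the binary entropy function,
\[
(q-1)H_\Pi(P)=\sum_{i<j}(p_i+p_j)\,h\Big(\frac{p_i}{p_i+p_j}\Big).
\]
This equals $H(P)$ when the support has at most two letters. At an interior point, take the direction $(p_iv_i)_i$ with $\sum_ip_iv_i=0$. Measured in nats, the second derivative of $(q-1)F_0$ in this direction is
\[
-\sum_{i<j}\frac{p_ip_j}{p_i+p_j}(v_i-v_j)^2+\sum_{i<j}p_ip_j(v_i-v_j)^2\le0 .
\]
So $F_0$ is concave. It is nonnegative because it vanishes at the vertices. The last claim follows from \eqref{eq:HZ}. \done

\medskip
We can now give, for each $N\ge2$, a chain covered by Corollary \ref{cor:rho} in which no two channels are comparable by degradation. Take $q=N+1$ and $\epsilon_m=(3N)^{1-m}$. With probability $\epsilon_m$, let $Y_m$ be a uniformly chosen set of $m+1$ letters containing $X$; otherwise let $Y_m=\{X\}$. The random set is a degraded version of $\Pi$, so
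\[
I(U;X|Y_{m+1})\le\epsilon_{m+1}I(U;X)=\frac{\epsilon_m}{3N}I(U;X)\le\frac13I(U;X|Y_m).
\]
Let $m<k$. Some output of $Q_k$ is possible under $k+1$ inputs, and every degraded version of $Q_k$ inherits this property. The channel $Q_m$ does not have it. Conversely, $Q_k$ is not a degraded version of $Q_m$, since $H(X|Y_k)<H(X|Y_m)$.

\section{The Binary Source with Crossover and Erasure Side Informations}\label{sec:binary}

Let $Q_1$ be a binary symmetric channel with crossover probability $p\in(0,\frac12)$, and let $Q_2$ be a binary erasure channel with erasure probability $e$. Put $a=4p(1-p)$. It is known that $Q_1$ is a degraded version of $Q_2$ exactly when $e\le2p$, and that $Q_2$ is less noisy than $Q_1$ exactly when $e\le a$ \cite[Chapter 5]{EK}. The second fact, at $e=a$, gives $I(U;X|Y_1)\ge a\,I(U;X)$.

For $2p<e<a$, take $T$ to be the erasure channel with parameter $2p$. The pair is then $(\rho,\theta)$-ordered with
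\[
\rho=\frac ea,\qquad\theta=\frac{e-2p}{a-2p}.
\]
Solving $\rho+\theta\le1$, we see that Theorem \ref{thm:main} covers the non-degraded range
\begin{equation}\label{eq:range}
2p<e\le\frac{8p(1-p)^2}{3-4p}=2p+\frac{2p(1-2p)^2}{3-4p}.
\end{equation}
For $p=0.1$, this extends the solved range from $e\le0.2$ to $e\le0.249$.

At small distortions the region has a closed form. Put $G_t(u)=h(p*u)-(1-t)h(u)$, where $p*u=p(1-u)+u(1-p)$.

\begin{corollary}\label{cor:binary}
Let $X$ be uniform, let both distortion measures be Hamming, and assume \eqref{eq:range}. Suppose that $0<D_1\le p$, that $0\le D_2\le eD_1$, and that
\begin{equation}\label{eq:tangent}
G_t(D_1)+(p-D_1)\,G_t'(D_1)\le t\qquad\text{for }t=0\text{ and }t=e.
\end{equation}
Then $\RR(D_1,D_2)$ is the set of nonnegative pairs satisfying
\[
R_1\ge G_0(D_1),\qquad R_1+R_2\ge G_e(D_1)-e\,h(D_2/e).
\]
\end{corollary}

Condition \eqref{eq:tangent} holds for all sufficiently small $D_1$, since $G'_t(u)\to-\infty$ as $u\to0$. The two bounds can be met simultaneously. At these distortions the source is therefore successively refinable in the generalized sense of \cite{TD}, although its side informations are not degraded. The corollary is proved in Appendix \ref{app:binary}.

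\section{Conclusion}\label{sec:conclusion}

For finite alphabets and arbitrary distortion measures, the Tian-Diggavi region is exact whenever consecutive side-information channels are ordered with parameters satisfying \eqref{eq:cond1} and \eqref{eq:cond2}. This class strictly contains the degraded chains. If only the ratio $\rho$ in \eqref{eq:rho} is specified, the exact threshold for two stages is $\frac12$. For three or more stages the threshold lies in $[\frac13,\frac12]$, and we do not know whether \eqref{eq:cond2} can be omitted.

\appendix

\section{Proof of the Converse of Theorem \ref{thm:main}}\label{app:converse}

\subsection{Reduction to weighted sums}

Let $\mathcal S$ be the set of $(\boldsymbol s,\bD)\in\mathbb R^{2N}$ such that some $W^N$ has properties 1 and 2 and satisfies $s_m\ge\sum_{j\le m}I_j$ for all $m$. This set is closed, by Remark 1. It is convex, since a time-sharing variable can be included in $W_1$. It is also preserved when any coordinate is increased. Hence $\mathcal S$ is determined by its supporting half-spaces with nonnegative coefficients.

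Fix such coefficients, $\mu_m$ for $s_m$ and $\lambda_m$ for $D_m$. Put $w_m=\sum_{k\ge m}\mu_k$, so that $w_1\ge\dots\ge w_N\ge w_{N+1}=0$. It is enough to show that every $\bR\in\RR(\bD)$ satisfies
\begin{equation}\label{eq:goal}
\sum_m(w_mR_m+\lambda_mD_m)\ge\inf_{W^N,f}\sum_m\big[w_mI_m+\lambda_m\E\, d_m(X,f_m(W^m,Y_m))\big].
\end{equation}

Write $H_m=H_{Q_m}$. For $X\sim P$, let $r_m(P)=\min_f\E\, d_m(X,f(Y_m))$. This function is concave, being a minimum of linear functions. Set $V_{N+1}=0$ and, for $X\sim P$,
\begin{equation}\label{eq:V}
V_m(P)=\inf_{P_{W|X}}\big[w_mI(X;W|Y_m)+(\lambda_mr_m+V_{m+1})\av{X|W}\big].
\end{equation}
Unrolling the recursion shows that the right side of \eqref{eq:goal} is $V_1(P_X)$.

\begin{lemma}\label{lem:V}
The function $V_m$ is concave. The function $\psi_m=V_m-w_mH_m$ is the largest convex function below
\[
J_m=-w_mH_m+\lambda_mr_m+V_{m+1}.
\]
\end{lemma}

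\noindent{\em Proof.} By \eqref{eq:HZ}, $\psi_m(P)=\inf_WJ_m\av{X|W}$. This is an infimum over all finite decompositions of $P$, so it is the lower convex envelope of $J_m$.

For concavity, use downward induction on $m$ and fix $P_{W|X}$. The term $I(X;W|Y_m)=H(W|Y_m)-H(W|X)$ is concave in $P$. If $F$ is concave, then so is its homogeneous extension $\tilde F(v)=\|v\|_1F(v/\|v\|_1)$ to nonnegative vectors, with $\tilde F(0)=0$. Therefore
\begin{equation}\label{eq:persp}
F\av{X|W}=\sum_w\tilde F\big(P_{XW}(\cdot,w)\big)
\end{equation}
is concave in $P$. Taking $F=\lambda_mr_m+V_{m+1}$, we see that \eqref{eq:V} is an infimum of concave functions. \done

\medskip
Thus $\psi_m$ is convex and $\psi_m+w_mH_m$ is concave. The second property bounds the curvature of $\psi_m$, whatever the distortion measures are.

\subsection{A two-letter inequality}

Write $Z\preceq_FZ'$ if $F\av{X_1|Z_2}\le F\av{X_1|Z'_2}$ for every joint distribution of $(X_1,X_2)$ on $\X^2$. By Jensen's inequality, this holds when $F$ is convex and $Z$ is a degraded version of $Z'$. Note also that $F\av{X_1|Z_2}$ is affine in $t$ when $Z=[A,B]_t$.

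\begin{lemma}\label{lem:two}
Let $(A,B)$ be $(\rho,\theta)$-ordered with $\rho+\theta\le1$. Put
\[
\phi=H_B-H_A,\qquad\ell=\ell(\rho,\theta),\qquad\kappa=(1-\rho)^2(1-\ell),\qquad\sigma=\frac{\kappa}{\rho+\kappa}.
\]
If $\psi$ is convex and $\psi+H_B$ is concave, then
\[
A\preceq_{\ell\phi+\psi}B\qquad\text{and}\qquad[A,\Id]_\sigma\preceq_{\phi+\psi}B .
\]
\end{lemma}

\noindent{\em Proof.} Fix the law of $(X_1,X_2)$, and abbreviate $F\av{X_1|Z_2}$ to $F\av Z$. For instance, $H_A\av Z=H(X_1|A_1,Z_2)$. With $T$ as in Definition \ref{def:order}, define the nonnegative numbers
\begin{align*}
\alpha&=H_A\av A-H_A\av T,&\beta&=H_A\av B-H_A\av T,&\gamma&=H_A\av B-H_A\av\Id,\\
\alpha'&=H_B\av A-H_B\av T,&\beta'&=H_B\av B-H_B\av T,
\end{align*}
and let $\omega=\alpha-\beta$.

We first use the ordering on the second letter. We have
\begin{align*}
\alpha&=I(X_1;T_2|A_1)-I(X_1;A_2|A_1),&\gamma+\omega&=I(X_1;X_2|A_1,A_2),\\
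\beta&=I(X_1;T_2|A_1)-I(X_1;B_2|A_1),&\gamma&=I(X_1;X_2|A_1,B_2).
\end{align*}
Condition on each value of $A_1$, and apply \eqref{eq:theta} and \eqref{eq:rho} with $(U,X)=(X_1,X_2)$. This gives $\beta\le\theta\alpha$ and $\gamma\le\rho(\gamma+\omega)$. In particular $\omega\ge0$ and $(1-\theta)\beta\le\theta\omega$. Therefore
\begin{equation}\label{eq:second}
\rho\beta\le(1-\rho)\,\ell\,\omega,\qquad(1-\rho)\gamma\le\rho\,\omega .
\end{equation}
When $\rho=1$ we have $\theta=0$ and $\beta=0$, so the first inequality holds in that case too.

We next use the ordering on the first letter. The function $\rho H_A-H_B$ is concave, and $A$ and $B$ are degraded versions of $T$. Jensen's inequality gives
\begin{equation}\label{eq:first}
\alpha'\le\rho\alpha,\qquad\beta'\le\rho\beta .
\end{equation}

By definition, $\phi\av B-\phi\av A=\alpha-\beta-\alpha'+\beta'$. The convexity of $\psi$ and then the concavity of $\psi+H_B$ give
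\[
\psi\av A\le\psi\av T\le\psi\av B+\beta'.
\]
Hence, for $0\le x\le1$, by \eqref{eq:first} and \eqref{eq:second},
\begin{align}
(x\phi+\psi)\av B-(x\phi+\psi)\av A&\ge x(\alpha-\beta-\alpha')-(1-x)\beta'\nonumber\\
&\ge x\big((1-\rho)\alpha-\beta\big)-(1-x)\rho\beta\nonumber\\
&=x(1-\rho)\omega-\rho\beta\nonumber\\
&\ge(1-\rho)(x-\ell)\,\omega .\label{eq:gain}
\end{align}
Taking $x=\ell$ proves the first claim.

For the second claim, write $K=\phi+\psi=(\psi+H_B)-H_A$. Since $\psi+H_B$ is concave, $K\av\Id-K\av B\le\gamma$. Using \eqref{eq:gain} with $x=1$, and then \eqref{eq:second}, we obtain
\[
\rho\,(K\av B-K\av A)\ge(1-\rho)(1-\ell)\rho\,\omega\ge\kappa\gamma\ge\kappa\,(K\av\Id-K\av B).
\]
Since $\rho+\kappa>0$, this rearranges to $K\av B\ge(1-\sigma)K\av A+\sigma K\av\Id$. \done

\subsection{From two letters to $n$ letters}

Let $X^n$ now have an arbitrary distribution $P$ on $\X^n$. Write $Z^{\setminus i}=(Z_k)_{k\ne i}$. For $0\le c\le1$, define two functions of $P$:
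\[
\Lambda[F;Z]=\sum_{i=1}^nF\av{X_i|Z^{\setminus i}},\qquad
\Phi_c[F;Z]=\int_0^1\Lambda\big[F;[Z,\Id]_{cs}\big]\,ds .
\]
The integrand is a polynomial in $s$. Both functions are linear and monotone in $F$, and both equal $nF(P_X)$ when $P=P_X^n$. We need three further facts.

\begin{enumerate}
\item[(a)] \emph{If $F$ is convex, then $\Lambda[F;Z]$ and $\Phi_c[F;Z]$ are convex in $P$.} This follows as in \eqref{eq:persp}, since the law of $(X_i,Z^{\setminus i})$ is linear in $P$.

\item[(b)] \emph{If $Z\preceq_FZ'$, then $\Lambda[F;Z]\le\Lambda[F;Z']$.} Fix $i$, and replace $Z_k$ by $Z'_k$ for one $k\ne i$ at a time. Given the outputs at the other $n-2$ positions, $(X_i,X_k)$ has some joint law, and the channel at position $k$ is unaffected. The definition of $\preceq_F$ therefore applies at each replacement.

In particular, $\Phi_c[F;Z]$ is nondecreasing in $c$ for convex $F$, and nonincreasing in $c$ for concave $F$.

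\item[(c)] \emph{For any two channels $A$ and $B$,}
\begin{equation}\label{eq:area}
H(X^n|B^n)-H(X^n|A^n)=\int_0^1\Lambda\big[H_B-H_A;[A,B]_t\big]\,dt .
\end{equation}
To see this, let $Z_i$ be the output of $[A,B]_{t_i}$ at position $i$. Then $H(X^n|Z^n)$ is affine in each $t_i$, and
\[
H(X^n|Z^n)=H(X_i|Z^n)+H(X^{\setminus i}|X_i,Z^{\setminus i}).
\]
The last term does not depend on $t_i$. So the derivative in $t_i$ is $(H_B-H_A)\av{X_i|Z^{\setminus i}}$. Integrating along $t_1=\dots=t_n$ gives \eqref{eq:area}.
\end{enumerate}

\begin{lemma}\label{lem:step}
Let $(A,B)$ be $(\rho,\theta)$-ordered with $\rho+\theta\le1$, and let $\ell$ and $c$ be given by \eqref{eq:lc}. Let $w\ge0$, let $\psi$ be convex, and let $\psi+wH_B$ be concave. Then, for every law of $X^n$,
\begin{equation}\label{eq:step}
w\,[H(X^n|B^n)-H(X^n|A^n)]+\Phi_\ell[\psi;B]\ \ge\ \Phi_c\big[w(H_B-H_A)+\psi;A\big].
\end{equation}
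\end{lemma}

\noindent{\em Proof.} If $w=0$, then $\psi$ is affine and both sides equal $\sum_i\psi(P_{X_i})$. Otherwise we may divide by $w$ and assume $w=1$. With $\phi=H_B-H_A$, put
\[
u(t)=\Lambda\big[\phi;[A,B]_t\big],\qquad z(t)=\Lambda\big[\ell\phi+\psi;[A,B]_t\big].
\]
By the first claim of Lemma \ref{lem:two} and by (b), $z$ is nondecreasing on $[0,1]$.

The channel $[A,B]_{1-\ell s}$ is a degraded version of $[B,\Id]_{\ell s}$: pass the letter through $A$ whenever it is revealed. Since $\psi$ is convex, (b) gives
\[
\Phi_\ell[\psi;B]\ge\int_0^1\big[z(1-\ell s)-\ell\,u(1-\ell s)\big]ds
=\int_0^1z(1-\ell s)\,ds-\int_{1-\ell}^1u(t)\,dt .
\]
By \eqref{eq:area}, the entropy difference in \eqref{eq:step} equals $\int_0^1u(t)\,dt$. Hence the left side of \eqref{eq:step} is at least
\begin{align*}
\int_0^1z(1-\ell s)\,ds+\int_0^{1-\ell}u(t)\,dt
&\ge\int_0^1\big[z((1-\ell)s)+(1-\ell)\,u((1-\ell)s)\big]ds\\
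&=\int_0^1\Lambda\big[\phi+\psi;[A,B]_{(1-\ell)s}\big]\,ds .
\end{align*}
The inequality uses $1-\ell s\ge(1-\ell)s$ and the monotonicity of $z$.

Mixing the second claim of Lemma \ref{lem:two} with $A$ gives $[A,\Id]_{\sigma t}\preceq_{\phi+\psi}[A,B]_t$ for all $t\in[0,1]$. Apply (b) with $t=(1-\ell)s$. Since $\sigma(1-\ell)=c$, the last integral is at least $\Phi_c[\phi+\psi;A]$. \done

\subsection{Induction over the stages}

For $X^n\sim P$, the least total distortion attainable from $Y_m^n$ alone is $\Lambda[r_m;Q_m]$. Let $V_m^{(n)}$ be defined by the recursion \eqref{eq:V} for the block source $X^n$, with side informations $Y_m^n$ and with $\Lambda[r_m;Q_m]$ in place of $r_m$. By Lemma \ref{lem:V} applied to the block source, $V_m^{(n)}-w_mH(X^n|Y_m^n)$ is the largest convex function of $P$ below
\[
J_m^{(n)}=-w_mH(X^n|Y_m^n)+\lambda_m\Lambda[r_m;Q_m]+V_{m+1}^{(n)}.
\]

Put $Q_{N+1}=\Id$ and $(\rho_N,\theta_N)=(0,0)$, so that $(Q_N,Q_{N+1})$ is $(\rho_N,\theta_N)$-ordered. Let $\ell_m$ and $c_m$ be the values of \eqref{eq:lc} at $(\rho_m,\theta_m)$, and set $c_{N+1}=0$ and $\psi_{N+1}=0$. Since $\ell_N=0$ and $c_N=1$, conditions \eqref{eq:cond1} and \eqref{eq:cond2} give $\ell_m\le c_{m+1}$ for all $1\le m\le N$. We claim that, for every $P$,
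\begin{equation}\label{eq:induction}
V_m^{(n)}\ge w_mH(X^n|Y_m^n)+\Phi_{c_m}[\psi_m;Q_m].
\end{equation}

For $m=N+1$ both sides vanish. Assume \eqref{eq:induction} for $m+1$, and write $A=Q_m$ and $B=Q_{m+1}$. Then
\begin{align*}
J_m^{(n)}\ge{}&-(w_m-w_{m+1})H(X^n|A^n)+\lambda_m\Lambda[r_m;A]\\
&+w_{m+1}[H(X^n|B^n)-H(X^n|A^n)]+\Phi_{c_{m+1}}[\psi_{m+1};B].
\end{align*}
We bound the terms separately.
\begin{itemize}
\item By \eqref{eq:area} for the pair $(A,\Id)$ and by (b), $-H(X^n|A^n)=\Phi_1[-H_A;A]\ge\Phi_{c_m}[-H_A;A]$. The coefficient $w_m-w_{m+1}$ is nonnegative.
\item Since $r_m$ is concave, $\Lambda[r_m;A]=\Phi_0[r_m;A]\ge\Phi_{c_m}[r_m;A]$.
\item Since $\psi_{m+1}$ is convex and $c_{m+1}\ge\ell_m$, we may replace $\Phi_{c_{m+1}}$ by $\Phi_{\ell_m}$. Lemmas \ref{lem:V} and \ref{lem:step} then bound the second line from below by $\Phi_{c_m}[w_{m+1}(H_B-H_A)+\psi_{m+1};A]$.
\end{itemize}
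Adding these bounds and using $V_{m+1}=w_{m+1}H_B+\psi_{m+1}$, we get
\[
J_m^{(n)}\ge\Phi_{c_m}[J_m;A]\ge\Phi_{c_m}[\psi_m;A].
\]
By (a), the last expression is convex in $P$. It therefore lies below the convex envelope of $J_m^{(n)}$, which proves \eqref{eq:induction}.

Taking $m=1$ and $P=P_X^n$ in \eqref{eq:induction} gives $V_1^{(n)}(P_X^n)\ge nV_1(P_X)$. We now unroll the recursion for $V_1^{(n)}$. For any finite random variables $L^N\leftrightarrow X^n\leftrightarrow(Y_1^n,\dots,Y_N^n)$, and any reconstructions $\hat X_m^n$ computed from $(L^m,Y_m^n)$, it yields
\begin{equation}\label{eq:block}
\sum_{m=1}^N\Big[w_mI(X^n;L_m|L^{m-1},Y_m^n)+\lambda_m\sum_{i=1}^n\E\, d_m(X_i,\hat X_{m,i})\Big]\ge nV_1(P_X).
\end{equation}
For the indices of a code, $I(X^n;L_m|L^{m-1},Y_m^n)\le\log M_m\le n(R_m+\epsilon)$. Dividing by $n$ and letting $\epsilon\to0$ gives \eqref{eq:goal}. \done

\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}

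Let $L_m$ be the output block of the $m$-th transmission channel. Given its input block, $L_m$ is independent of $(X^n,L^{m-1},Y_m^n)$. Hence $I(X^n;L_m|L^{m-1},Y_m^n)\le nb_mC_m$. Inequality \eqref{eq:block} now gives \eqref{eq:goal} with $R_m=b_mC_m$, which proves necessity.

For sufficiency, apply a code from Theorem \ref{thm:main} to the first $\lfloor(1-\epsilon)n\rfloor$ source letters, and reconstruct the others arbitrarily. Since $b_mC_m>0$, the indices can be given rates strictly below the capacities, and so they can be sent reliably. The distortion measures are bounded, so letting $\epsilon\to0$ finishes the proof. \done

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\noindent{\em The source.} Let $X$ be uniform on $\mathbb Z_q$, $q\ge3$, and let $0<\delta<1$. The channel $A=Q_1$ outputs an erasure with probability $\delta$, and otherwise acts as the pair channel $\Pi$. Put $a=\delta+(1-\delta)/(q-1)$. The channel $B=Q_2$ is the erasure channel with parameter $e=\rho a$. With $F_0$ from Lemma \ref{lem:pair},
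\[
H_A=aH+(1-\delta)F_0,\qquad H_B=\rho aH .
\]
Thus $\rho H_A-H_B=\rho(1-\delta)F_0$ is concave, and $(A,B)$ is $(\rho,\rho)$-ordered.

\medskip\noindent{\em The distortion measures.} The function
\[
F=(1-\rho)H+\frac{\rho(1-\delta)}{\delta}F_0
\]
is continuous, concave and nonnegative. Let $A$ have an arbitrary input law $P$. The posterior equals $P$ after an erasure, and otherwise it is supported on at most two letters, where $F_0$ vanishes. Therefore
\[
F\av{X|A}=(1-\rho)H_A(P)+\rho(1-\delta)F_0(P)=H_A(P)-H_B(P).
\]

A continuous concave function on the simplex is the infimum of its linear majorants. By compactness, for any $\epsilon>0$ there are finitely many linear majorants of $F$ whose minimum is at most $F+\epsilon$. Index them by $\hat x\in\hat\X_1$, and write them as $P\mapsto\sum_xP(x)d_1(x,\hat x)$. This defines a nonnegative distortion measure $d_1$. Its least distortion $r_1(P)$ from $Y_1$ alone satisfies
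\begin{equation}\label{eq:r1}
H_A-H_B\le r_1\le H_A-H_B+\epsilon .
\end{equation}
Let $d_2$ be the Hamming distortion, and let $D_2=0$.

\medskip\noindent{\em The single-letter region.} Let $(R_1,R_2)\in\RR^*(D_1,0)$. Then $X$ is a function of $(W_1,W_2,Y_2)$, so $I_2=H(X|W_1,Y_2)$. By \eqref{eq:r1},
\begin{equation}\label{eq:single}
R_1+R_2\ge H(X|Y_1)-(H_A-H_B)\av{X|W_1}\ge H(X|Y_1)-D_1 .
\end{equation}

\medskip\noindent{\em A code on pairs of letters.} Apply the layered code of Section \ref{sec:main} to the source $X^2=(X_1,X_2)$, with
\[
W_1=X_1-X_2\pmod q,\qquad W_2=(X_1,X_2).
\]
Condition \eqref{eq:decodable} reads $I(W_1;B^2)\ge I(W_1;A^2)$. It follows by applying the less noisy property to one letter at a time.

Let $h_{AB}$ be the conditional entropy of a uniform letter given conditionally independent observations through $A$ and $B$. Define $h_{AA}$ and $h_{BB}$ in the same way. Given $W_1$, each letter is uniform and is a known shift of the other, and both channels commute with shifts. The sum rate $R$ per source letter therefore satisfies
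\[
2R=I(X^2;W_1|A^2)+H(X^2|W_1,B^2)=2H(X|Y_1)-h_{AA}+h_{BB}.
\]
By \eqref{eq:r1}, the first decoder reconstructs $X_1$ with distortion
\[
r_1\av{X_1|W_1,A_2}\le h_{AA}-h_{AB}+\epsilon ,
\]
and the same holds for $X_2$. Take $D_1=h_{AA}-h_{AB}+\epsilon$. Then
\begin{equation}\label{eq:double}
R=H(X|Y_1)-D_1+\tfrac12\,(h_{AA}-2h_{AB}+h_{BB})+\epsilon .
\end{equation}

We have $h_{BB}=e^2\log q$ and $h_{AB}=e\,(\delta\log q+1-\delta)$. Two independent outputs of $\Pi$ coincide with probability $1/(q-1)$, in which case one bit of uncertainty remains. Otherwise they determine the letter. Hence $h_{AA}\to1/(q-1)$ as $\delta\to0$, and
\[
\lim_{\delta\to0}\,(h_{AA}-2h_{AB}+h_{BB})=\frac1{q-1}\Big(1-2\rho+\frac{\rho^2\log q}{q-1}\Big).
\]
Since $\rho>\frac12$, this limit is negative for large $q$. Fix such a $q$, then a small $\delta$, and then a small $\epsilon$. The achievable sum rate \eqref{eq:double} is now strictly below the bound \eqref{eq:single}. \done

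\section{Proof of Theorem \ref{thm:stable}}\label{app:stable}

Fix $m$, and write $(A,B)=(Q_m,Q_{m+1})$ and $(A',B')=(Q'_m,Q'_{m+1})$. Put $\tau=1-\rho$. For a given law of $(U,X)$, abbreviate $I(U;X|Z)$ to $i_Z$.

Suppose that $Z'\ge(1-\epsilon)Z$ entrywise. Then $Z'=(1-\epsilon)Z+\epsilon Z''$ for some channel $Z''$. So $Z'$ is a degraded version of $[Z,\Id]_\epsilon$, and $i_{Z'}\ge(1-\epsilon)i_Z$. By hypothesis this applies in both directions between $A$ and $A'$, and between $B$ and $B'$. Hence
\[
i_{B'}\le\frac{\rho}{(1-\epsilon)^2}\,i_{A'}\le\rho'\,i_{A'},\qquad\rho'=1-\frac\tau2 .
\]
The second inequality uses $\rho\le(1-\tau/2)^2$ and $(1-\epsilon)^2\ge1-\tau/2$.

Take $T=[B,\Id]_\epsilon$. Since $A$ is a degraded version of $B$, both $A'$ and $B'$ are degraded versions of $T$. Also $i_T=(1-\epsilon)i_B\ge(1-\epsilon)^2i_{B'}$, so
\[
i_{B'}-i_T\le2\epsilon\,i_{B'}\le\frac{4\epsilon}{\tau}\,(i_{A'}-i_{B'}).
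\]
This is \eqref{eq:theta} for $(A',B')$, with the parameter $\theta'$ given by $\theta'/(1-\theta')=4\epsilon/\tau$. Consequently
\[
\frac{\rho'\theta'}{(1-\rho')(1-\theta')}\le\frac{8\epsilon}{\tau^2}=\frac{\tau^2}{8}\le\frac18 ,
\]
which implies $\rho'+\theta'\le1$. The denominator of $c$ in \eqref{eq:lc} is at most one, so
\[
c(\rho',\theta')\ge\frac{\tau^2}{4}\Big(\frac78\Big)^2>\frac{\tau^2}{8}\ge\ell(\rho',\theta').
\]
The same parameters serve for every $m$, so \eqref{eq:cond1} and \eqref{eq:cond2} hold. \done

\section{Proof of Corollary \ref{cor:binary}}\label{app:binary}

By Theorem \ref{thm:main}, it suffices to evaluate $\RR^*(D_1,D_2)$.

\medskip\noindent{\em The lower bound.} Let $S=\min_xP(X=x|W_1)\in[0,\frac12]$. The least error probability from $(W_1,Y_1)$ is $\E\min(S,p)$, so $\E\min(S,p)\le D_1$. When $Y_2$ is erased, the second decoder errs with probability at most $D_2/e\le\frac12$. Fano's inequality then gives $H(X|W_1,W_2)\le h(D_2/e)$. Since $I_2=e\,I(X;W_2|W_1)$, we obtain
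\[
I_1=\E\, G_0(S),\qquad I_1+I_2\ge\E\, G_e(S)-e\,h(D_2/e).
\]

For $t\in\{0,e\}$ we have $t\le4p(1-p)$, so $H_{Q_1}-tH$ is concave. Hence $G_t=h(p)-(H_{Q_1}-tH)$ is convex. It is also symmetric about $\frac12$, where it takes its minimum value $t$. Its tangent line $\xi_t$ at $D_1$ is therefore nonincreasing.

For $s\le p$, convexity gives $G_t(s)\ge\xi_t(s)$. For $s>p$, condition \eqref{eq:tangent} gives $G_t(s)\ge t\ge\xi_t(p)$. Thus
\[
\E\, G_t(S)\ge\xi_t\big(\E\min(S,p)\big)\ge\xi_t(D_1)=G_t(D_1),
\]
which proves both rate bounds.

\medskip\noindent{\em The upper bound.} Obtain $W_2$ from $X$ through a binary symmetric channel with crossover probability $D_2/e$. Obtain $W_1$ from $W_2$ through a second one, chosen so that the overall crossover probability is $D_1$. The first decoder outputs $W_1$. The second outputs $Y_2$, or $W_2$ after an erasure. The distortions are $D_1$ and $D_2$, while $I_1=G_0(D_1)$ and $I_2=e\,[h(D_1)-h(D_2/e)]$. Both bounds are met with equality. \done

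\end{document}
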